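# Joint Scheduling of Many Deferrable Demands with Few Procrastination Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jeon, Tong, and Zhao showed that three procrastination parameters describe the optimal joint scheduling of one deferrable demand, nondeferrable demands, and colocated stochastic supply. They asked for a low-dimensional parameterization for many deferrable demands. We answer this question for procrastination thresholds that are affine in the parameters, with coefficients that depend only on the observed requests and supply. Demands arrive randomly with individual deadlines and rate limits, and the active rate limits sum to at most $C$. Loss over $T$ intervals is measured in units of $CT$ times the price spread. We show that $O(\varepsilon^{-2}\log(1/\varepsilon))$ parameters per interval suffice for loss $\varepsilon$, whatever the number of demands, the horizon, and the law of the exogenous inputs. For long horizons, $\Omega(\varepsilon^{-2})$ parameters are necessary. More precisely, for small $\varepsilon$ and $T\ge\varepsilon^{-5}$, the number needed is $\min\{\varepsilon^{-2},\varepsilon^{-1}\sqrt{\log T}\}$ up to factors polylogarithmic in $1/\varepsilon$. These bounds concern the dimension of the action, not the cost of computing it.

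## I. Introduction

Since the work of McNaughton [1] and of Liu and Layland [2], deadline scheduling has sought simple rules that replace a separate decision for every job. Such rules matter for electric vehicle (EV) charging stations and data centers, where many jobs share a random renewable supply. When the policy is learned from data, the rule also fixes the action space that the learner must explore.

Jeon, Tong, and Zhao [3] found such a rule for one deferrable demand scheduled with price-responsive nondeferrable demands under Net Energy Metering (NEM). By their main theorem, it is optimal to serve only the part of the remaining demand that exceeds a *procrastination threshold*. There is one threshold for each of the net-consuming, net-zero, and net-producing modes. They left open whether simultaneous demands with different arrivals and deadlines admit a parameterization that stays small as their number grows.

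This paper gives such a parameterization, bounds its loss, and shows that no affine parameterization of the thresholds does substantially better.

### A. Related works

The three modes appear for nondeferrable demand in [4]. They were extended in [5] to many EVs with a common rate limit under a time-invariant tariff. There, the net-zero allocation is left to the Bellman equation, and a simple pricing rule is shown to be asymptotically optimal in light traffic.

The closest results on action dimension are the deadline-differentiated threshold policies of Hao, Jin, and Xu [6] and of Jin and Xu [7], recently extended to tandem servers by Hao, Xu, and Tong [8]. These policies are exactly optimal, but they use one threshold per deadline, so their dimension can grow linearly with the horizon. The underlying majorization argument for a common deadline also appears in [9], [10]. Across deadlines, the priority rule of [11] gives only a partial order, and no causal rule without knowledge of future supply is optimal in general [12]. The loss from grouping actions in general Markov decision processes is studied in [13]. We know of no earlier matching bounds on the number of threshold parameters needed for a given loss.

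Our proofs borrow several ideas. Serving a job according to its lag behind uniform progress goes back to proportionate fairness [14]. Treating a backlog as a price is standard in Lyapunov scheduling and dual descent [15], [16]. Drucker [17] and Qiao and Valiant [18] showed that a bounded sequence is nearly stationary at most time scales. Lemma 2 uses their variance argument, and our lower bound uses a random walk on a tree in the spirit of [18]. The counters of Section IV resemble the q-digest [19].

### B. Summary of results and contributions

As a starting point, Theorem 1 extends the exact three-mode structure of [3] to many demands, with one parameter per deadline in each mode. It combines the ideas of [3] and [5]–[10]. Our two main contributions concern policies with far fewer parameters than deadlines.

First, we construct a family of threshold policies with $K$ parameters per interval. It tracks the total consumption of any causal policy on every sample path, with average error $O(C\sqrt{\log K/K})$, where $C$ bounds the sum of the active rate limits (Theorem 3). Neither the number of demands nor the horizon enters this bound.

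Second, we prove a lower bound for every affine parameterization whose coefficients depend only on the observed requests and supply. For $T\ge10^8K^2$, the best worst-case normalized loss is $\sqrt{\min\{K,\log T\}}/K$ up to powers of $\log K$ (Theorem 2).

### C. Mathematical notations

Boldface letters are vectors, $\mathbf 1$ is the all-ones vector, and $[x]^+=\max\{x,0\}$. We write $\operatorname{med}$ for the median of three numbers and $[s,D)$ for $\{s,\dots,D-1\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## II. Problem Formulation

We use the model of [3] over intervals $t=1,\dots,T$, with any finite number of deferrable demands.

### A. Demand and benefits of consumption

*1) Nondeferrable demand:* A consumption vector $\mathbf 0\le\boldsymbol d_t\le\bar{\boldsymbol d}$ yields utility $U_t(\boldsymbol d_t)$.

*2) Deferrable demands:* Demand $i$ is *active* in its window $[s_i,D_i)\subseteq[1,T+1)$, of length $W_i\ge1$. It has rate limit $\bar v_i>0$ and size $\rho_i\bar v_iW_i$, where $\rho_i\in[0,1]$. These data form its *request*, which is revealed at the start of interval $s_i$. The remaining demand evolves as $y_{i,t+1}=y_{it}-v_{it}$, subject to

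$$
0\le v_{it}\le\bar v_i,\qquad 0\le y_{i,t+1}\le(D_i-t-1)\bar v_i. \tag{1}
$$

The total deferrable consumption is $u_t=\sum_iv_{it}$.

### B. Supply and costs

The distributed generation (DG) $g_t$ is observed before the decision in interval $t$. The net consumption is $z_t=u_t+\mathbf 1^\top\boldsymbol d_t-g_t$, and the NEM payment is $P_t(z_t)=\max\{\pi_t^+z_t,\pi_t^-z_t\}$. The *price spread* is $\delta_\pi=\max_t\pi_t^+-\min_t\pi_t^-$.

### C. The stochastic dynamic optimization

Let $\omega_t$ be the history of requests and DG through interval $t$. A policy chooses a feasible action $(\boldsymbol d_t,\boldsymbol v_t)$ as a measurable function of $\omega_t$. Its value is

$$
\mathbb E\sum_{t=1}^T\big(U_t(\boldsymbol d_t)-P_t(z_t)\big),
$$

and $V^*$ denotes the optimal value.

### D. Model assumptions

- **A1)** Each $U_t$ is concave and continuous.
- **A2)** The prices are deterministic, with $\pi_t^+\ge\pi_t^-$.
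- **A3)** Requests and DG are unaffected by the actions, and $\mathbb E|g_t|<\infty$. Their joint law is otherwise arbitrary.
- **A4)** In every interval, the rate limits of the active demands sum to at most a known constant $C$.

For a charging station, $C$ is the installed charger capacity. A4 implies $\sum_i\bar v_iW_i\le CT$.

In [3], demand may be left unfinished at a marginal penalty above $\max_t\pi_t^+$. Lemma 1 completes any such schedule causally by adding exactly the missing energy, which costs less than the penalty. The hard deadlines in (1) therefore give the same optimum.

## III. Structures of Optimal and Near-Optimal Policies

Demand $i$ *procrastinates to the threshold* $\theta\in\mathbb R$ if $y_{i,t+1}$ is the value allowed by (1) that is nearest to $\theta$. Equivalently,

$$
v_{it}=\min\{\bar v_i,[y_{it}-\hat\theta]^+\},\qquad
\hat\theta=\operatorname{med}\{0,\theta,(D_i-t-1)\bar v_i\}. \tag{2}
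$$

### A. Demands with a common deadline

One parameter is enough when all deadlines agree. This fact is essentially known [6]–[10], and Appendix B proves the form we need.

**Proposition 1 (Common deadline).** *Consider demands with a common deadline $D$, arbitrary arrivals and rate limits, and any feasible schedule with totals $(u_t)$. There are numbers $\zeta_t\in[0,D-t-1]$, computed causally, such that procrastinating to the thresholds $\bar v_i\zeta_t$ produces the same totals.*

### B. Structure of the optimal scheduling policy

For a vector $\boldsymbol\theta$ indexed by the distinct active deadlines, let $\boldsymbol v(\boldsymbol\theta)$ be the action (2) with thresholds $\bar v_i\theta_{D_i}$.

**Theorem 1 (Three modes).** *Assume A1–A4. In every state there are vectors $\boldsymbol\theta_t^+,\boldsymbol\theta_t^0,\boldsymbol\theta_t^-$ and maximizers $\boldsymbol d_t^\pm$ of $U_t(\boldsymbol d)-\pi_t^\pm\mathbf 1^\top\boldsymbol d$ with the following properties. The numbers $\Delta_t^\pm=\mathbf 1^\top\boldsymbol v(\boldsymbol\theta_t^\pm)+\mathbf 1^\top\boldsymbol d_t^\pm$ satisfy $\Delta_t^+\le\Delta_t^-$, and:*

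1. ***Net-consuming:*** *if $g_t<\Delta_t^+$, then $(\boldsymbol d_t^+,\boldsymbol v(\boldsymbol\theta_t^+))$ is optimal.*
2. ***Net-producing:*** *if $g_t>\Delta_t^-$, then $(\boldsymbol d_t^-,\boldsymbol v(\boldsymbol\theta_t^-))$ is optimal.*
3. ***Net-zero:*** *otherwise, $\boldsymbol v(\boldsymbol\theta_t^0)$ together with a maximizer of $U_t$ subject to $z_t=0$ is optimal.*

With a single demand these vectors are scalars, which gives the three-parameter form of [3, Theorem 2]. In general they can have $T$ coordinates.

### C. The main theorem

A *$K$-parameter template* $\Theta$ assigns to each demand $i$ active in interval $t$ an affine function $\theta_{it}:\mathbb R^K\to\mathbb R$. The function may depend on $\omega_t$ and on the fixed data ($T$, $C$, the tariff, and the utilities). It may not depend on the law of the inputs or on past actions.

A policy *follows* $\Theta$ if, in every interval, it chooses $\boldsymbol d_t$ and one vector $\boldsymbol\zeta_t\in\mathbb R^K$, and each active demand procrastinates to $\theta_{it}(\boldsymbol\zeta_t)$. The choice of $\boldsymbol\zeta_t$ may use the full state and the law. In the learning architecture of [3], the template is the fixed layer and $\boldsymbol\zeta_t$ is the output of the actor. Deadline-differentiated thresholds form a template with $K=T$. Least-laxity-first service is the one-parameter template $\theta_{it}(\zeta)=\bar v_i(D_i-t-\zeta)$.

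Let $V^\Theta$ be the supremum of the values of policies that follow $\Theta$. Define

$$
\mathcal L(K,T)=\inf_\Theta\ \sup\ \frac{V^*-V^\Theta}{\delta_\pi CT},
$$

where the supremum is over all instances with horizon $T$ that satisfy A1–A4 and have $\delta_\pi>0$.

**Theorem 2 (Loss with $K$ parameters).** *Let $K,T\ge2$.*

1. *The template of Section IV gives $\mathcal L(K,T)=O(\varepsilon_{K,T})$, where*
$$
\varepsilon_{K,T}=\min\left\{\sqrt{\frac{\log K}{K}},\ \frac{(\log K)^{9/2}\sqrt{\log T}}{K}\right\}.
$$
2. *If $T\ge10^8K^2$, then*
$$
\mathcal L(K,T)=\Omega\left(\min\left\{\frac1{\sqrt K},\ \frac1K\sqrt{\frac{\log T}{\log K}}\right\}\right).
$$
*This holds already for any fixed time-invariant tariff with $\pi^+>\pi^-$, equal rate limits, one nondeferrable device, and deterministic requests and DG.*

Solving for $K$ gives the counts in the abstract. Loss $\varepsilon$ on all horizons requires $\Omega(\varepsilon^{-2})$ parameters, and $O(\varepsilon^{-2}\log(1/\varepsilon))$ suffice. In particular, no fixed number of parameters gives exact optimality for many demands.

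For small $\varepsilon$ and $T\ge\varepsilon^{-5}$, part 1 shows that the least sufficient $K$ satisfies $T\ge10^8K^2$. Both parts then apply, and this $K$ equals $\min\{\varepsilon^{-2},\varepsilon^{-1}\sqrt{\log T}\}$ up to powers of $\log(1/\varepsilon)$.

## IV. The Milestone Procrastination Template

On arrival, each demand receives a *milestone* $c_i$ with $s_i\le c_i\le D_i$. The milestone divides the window into a *head* $[s_i,c_i)$ and a *tail* $[c_i,D_i)$ of length $h_i=D_i-c_i$. Heads with the same milestone share a parameter, and all tails share one more. A milestone is placed close to a deadline only when much capacity is due at about that time.

**Algorithm 1 (Milestone assignment).** All counters start at zero. Process the demands in order of arrival, breaking ties in any fixed way. For demand $i$:

1. Set its *level* to $j_i=\lceil\log_2W_i\rceil+2$, so that $4W_i\le2^{j_i}<8W_i$.
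2. For each *depth* $k=1,\dots,j_i$, let $c_{ik}$ be the largest multiple of $2^{j_i-k}$ not exceeding $D_i$. Add $\bar v_i$ to the counter labeled $(j_i,k,c_{ik})$.
3. Let $k_i$ be the largest depth $k$ at which this counter now exceeds $2k^2C/K$, and set $c_i=\max\{s_i,c_{ik_i}\}$. If there is no such depth, set $k_i=0$ and $c_i=s_i$.

In interval $t$, the template has a parameter $\zeta_c$ for each assigned milestone $c>t$, and one further parameter $\lambda$. The thresholds are

$$
\theta_{it}=\begin{cases}
\bar v_i\,(\rho_ih_i+\zeta_{c_i}), & t<c_i,\\[2pt]
\bar v_i\,\big(\rho_i(D_i-t-1)+\lambda W_i/K\big), & t\ge c_i.
\end{cases} \tag{3}
$$

Thus a demand reserves a proportional share of its energy for its tail. In the tail, $\lambda$ sets how far it may lag behind uniform progress.

**Proposition 2 (Number of parameters).** *Under A4, the template (3) has at most $K$ parameters in every interval.*

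**Theorem 3 (Sample-path tracking).** *Assume A3–A4 and $K,T\ge2$. For every reference policy, with totals $(u_t^R)$, there is a policy following (3) whose totals satisfy, on every sample path,*

$$
\sum_{t=1}^T|u_t-u_t^R|=O(\varepsilon_{K,T}\,CT).
$$

The proof treats $\lambda$ as a price. A tail responds almost optimally to this price if the empirical distribution of $\lambda$ is nearly constant across the demand's window. That can fail at some time scales, but the total squared failure over all scales is bounded. The milestones keep the tails at any one scale from carrying much of the capacity.

## V. Conclusion

For many deferrable demands, no affine template of fixed dimension is exactly optimal. A dimension that depends only on $\varepsilon$ is nevertheless enough for loss $\varepsilon\delta_\pi CT$, and we have determined it within a factor $\log(1/\varepsilon)$.

Three questions remain. The first is to close the logarithmic gap and reduce the constants, which we have not optimized. The second is to compute or learn the parameters efficiently, since they still depend on the whole state. The third is whether parameterizations that remember past actions, which our lower bound does not cover, can be smaller.

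## Appendix A. Proof of Theorems

We first prove three lemmas.

**Lemma 1 (Causal repair).** *Let $x\in[0,D-s]$ and $a'_t\in[0,1]$ for $t\in[s,D)$. Put*

$$
x'_t=x-\sum_{\tau=s}^{t-1}a'_\tau,\qquad x_t=\operatorname{med}\{0,x'_t,D-t\},\qquad a_t=x_t-x_{t+1}.
$$

*Then $a_t\in[0,1]$, $\sum_ta_t=x$, and $\sum_t|a_t-a'_t|=|x'_D|$.*

*Proof.* Each argument of the median decreases by between $0$ and $1$ per step, so the median does too. Also $x_s=x$ and $x_D=0$. Next,

$$
x'_t-x_t=[x'_t-(D-t)]^+-[-x'_t]^+.
$$

Both brackets start at zero and are nondecreasing, and they are never positive together. Hence one of them vanishes throughout. So $x'_t-x_t$ is monotone, with total variation $|x'_D|$. ∎

**Lemma 2 (Stationarity at most scales).** *Let $\lambda_1,\dots,\lambda_T\in[-1,1]$ and $f_t(p)=[p-\lambda_t]^+$. There are numbers $Z_{jt}\ge0$ with $\sum_{j,t}Z_{jt}^2=O(T\log K)$ and the following property. For every window $I$ of length $W$ and level $j$, there is a continuous function $H$ on $[-1,1]$ such that*

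$$
\Big|\sum_{t\in I}w_t\big(f_t(p_t)-H(p_t)\big)\Big|\le\sum_{t\in I}w_tZ_{jt}+O(W/K) \tag{4}
$$

*for all sequences $w_t\in[0,1]$ and $p_t\in[-1,1]$ whose total variations on $I$ sum to at most $K+2$.*

*Proof.* We use the standard device of two shifted dyadic grids. Let $J=\lceil\log_2T\rceil+2$ and $\gamma=1+4+\dots+4^J$. The level-$l$ cells of the first grid are the sets $[n2^l,(n+1)2^l)$, $n\in\mathbb Z$. Those of the second grid are their translates by $\gamma$.

For $2\le j\le J$, the residue of $\gamma$ modulo $2^j$ lies between $2^j/4$ and $3\cdot2^j/4$. The level-$j$ boundaries of the two grids are therefore at least $2^j/4\ge W$ apart. So $I$ lies in a level-$j$ cell $Q$ of one grid.

Set $\lambda_t=0$ outside the horizon. Let $X_t\in L^2[-1,1]$ be the indicator function of the real interval $[\lambda_t,1]$, so that $f_t(p)=\int_{-1}^pX_t$. For a given grid, let $X_t^l$ be the average of $X$ over the level-$l$ cell containing $t$. Put $m=\lceil2\log_2K\rceil$ and

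$$
Z_{jt}=\sqrt2\sum_{\text{both grids}}\big\|X_t^{[j-m]^+}-X_t^j\big\|.
$$

For either grid, the level-$J$ cells that meet the horizon contain fewer than $16T$ points. On their union, the differences $X^{l-1}-X^l$ are mutually orthogonal. Their squared norms sum to at most $\sum_t\|X_t\|^2\le32T$. Each difference enters $X^{[j-m]^+}-X^j$ for at most $m$ values of $j$. Hence $\sum_{j,t}Z_{jt}^2=O(mT)$.

Let $H$ be the average of $f_t$ over $Q$. Extend $w$ by zero and $p$ by its end values to $Q$. Their total variations then sum to at most $K+4$. Divide $Q$ into its cells of level $[j-m]^+$, which we call blocks. On each block, replace $w_t$ by its minimum $w$ and $p_t$ by its first value $p$.

If the blocks are single points, this changes nothing. Otherwise they have length at most $8W/K^2$. Since $f_t-H$ is $1$-Lipschitz and bounded by $2$, the sum in (4) changes by at most $2(K+4)\cdot8W/K^2=O(W/K)$.

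After the replacement, a block $A$ contributes $w|A|\int_{-1}^p(X_t^{[j-m]^+}-X_t^j)$, for any $t\in A$. By Cauchy–Schwarz, this is at most $\sum_{t\in A}w_tZ_{jt}$ in absolute value. ∎

Give demand $i$ the weight $w_{it}=\min\{1,h_i/(D_i-t)\}$ in its window, and weight zero elsewhere. Let $M_{jt}=\sum_{i:j_i=j}\bar v_iw_{it}$, and let $\|\cdot\|_2$ be the Euclidean norm over pairs $(j,t)$.

**Lemma 3 (No scale carries much weight).**

$$
\|M\|_2=O\Big(C\sqrt T\,\min\big\{K^{-1/2},\ (\log K)^4\sqrt{\log T}/K\big\}\Big).
$$

*Proof.* Write $M=\sum_{k\ge0}M^k$, where $M^k$ collects the demands with $k_i=k$. These demands have

$$
h_i\le\min\{W_i,2^{j_i-k}\}\le W_i\min\{1,2^{3-k}\}.
$$

If $k=j_i$, then $h_i=0$ and the weight vanishes. So fix $j>k$ and put $n=2^{j-k-1}$.

Group the demands with $(j_i,k_i)=(j,k)$ by the value of $c_{i,k+1}$. Each group has total rate at most $2(k+1)^2C/K$. Indeed, all its members added to the same counter of depth $k+1$, and that counter did not exceed its limit after the last member was added.

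For a demand active at $t$, the number $c_{i,k+1}$ is a multiple of $n$ with $t-n<c_{i,k+1}\le t+2^{j-2}$. There are at most $2^k+1$ such multiples, and the $l$th exceeds $t+(l-2)n$. Since $h_i\le2n$ and $D_i\ge c_{i,k+1}$, the $l$th group has $w_{it}\le2/(l-2)$ for $l\ge3$. Summing over $l$ gives

$$
M^k_{jt}=O\big((k+1)^3C/K\big). \tag{5}
$$

For $h_i>0$ we also have $\sum_tw_{it}\le h_i(1+\ln(W_i/h_i))=O((k+1)2^{-k}W_i)$. By A4,

$$
\sum_{j,t}M^k_{jt}=O\big((k+1)2^{-k}CT\big). \tag{6}
$$

We can bound $\|M^k\|_2^2$ by the product of (5) and (6). We can also apply (5) to each of the $O(T\log T)$ pairs $(j,t)$. This gives

$$
\|M^k\|_2=O\left(C\sqrt T\,\min\left\{\frac{(k+1)^22^{-k/2}}{\sqrt K},\ \frac{(k+1)^3\sqrt{\log T}}K\right\}\right).
$$

Summing the first estimate over all $k$ gives the first bound of the lemma. For the second bound, use the second estimate when $k\le\log_2K$ and the first otherwise. ∎

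### A. Proof of Theorem 3

We build an auxiliary schedule, show that its totals are close to those of the reference, and convert it to the form (3).

*1) The auxiliary schedule.* Fix a demand, drop its index, and measure its energy in units of its rate limit. Let $a_t^R\in[0,1]$ be its reference service. Let $\rho_t^R$ be its reference remaining demand divided by $D-t$, so that $\rho_s^R=\rho$.

If $h=0$, set $a'_t=a_t^R$. Otherwise, put $b=W/K$ and

$$
\sigma_t=\rho^R_{t+1}\quad(t<c),\qquad\sigma_t=\rho\quad(t\ge c).
$$

Note that $\sigma_t\in[0,1]$ is known in interval $t$. Given $\lambda_t\in[-1,1]$, define

$$
\begin{aligned}
\alpha_t&=\operatorname{med}\{0,\ \sigma_t+b(p_t^--\lambda_t)/w_t,\ 1\},\\
p_t&=p_t^-+w_t(\sigma_t-\alpha_t)/b,\\
a'_t&=(1-w_t)a_t^R+w_t\alpha_t,
\end{aligned} \tag{7}
$$

where $p_t^-=0$ for $t\in\{s,c\}$ and $p_t^-=p_{t-1}$ otherwise.

Without the truncation of $\alpha_t$ to $[0,1]$, we would have $p_t=\lambda_t$. The truncation moves $\alpha_t$ toward $\sigma_t$, so $p_t$ lies between $p_t^-$ and $\lambda_t$. In particular, $|p_t|\le1$. Moreover, $p_t>\lambda_t$ forces $\alpha_t=1$, and $p_t<\lambda_t$ forces $\alpha_t=0$. Therefore

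$$
\lambda_t\alpha_t=p_t\alpha_t-f_t(p_t). \tag{8}
$$

The total variation of $p$ is at most $W/b+1=K+1$, and that of $w$ is at most $1$.

All demands use the same $\lambda_t$. The mismatch $e_t=\sum_i\bar v_i(a'_{it}-a_{it}^R)$ is a continuous nonincreasing function of $\lambda_t$. If it has a zero in $[-1,1]$, take the smallest one. Otherwise take $\lambda_t=1$ if $e_t$ is positive and $\lambda_t=-1$ if it is negative. This choice is causal and gives $|e_t|=\lambda_te_t$. Hence

$$
\sum_t|e_t|=\sum_{i:h_i>0}\bar v_i\sum_tw_{it}\lambda_t(\alpha_{it}-a_{it}^R). \tag{9}
$$

*2) Bounding the mismatch.* Apply Lemma 2 to the realized sequence $(\lambda_t)$. Fix a demand with $h>0$, take the function $H$ of its window, and let

$$
\varphi(\sigma)=\max_{|p|\le1}\{\sigma p-H(p)\},\qquad R=\sum_tw_tZ_{jt}+O(W/K),
$$

where the $O(W/K)$ term is that of (4). By (7),

$$
\sum_tw_tp_t(\sigma_t-\alpha_t)=b\sum_tp_t(p_t-p_t^-)\ge\frac b2\sum_t\big(p_t^2-(p_t^-)^2\big)\ge0,
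$$

because the last sum telescopes from zero on both the head and the tail. With (8) and (4), this gives

$$
\sum_tw_t\lambda_t\alpha_t\le\sum_tw_t\big(\sigma_tp_t-f_t(p_t)\big)\le\sum_tw_t\varphi(\sigma_t)+R. \tag{10}
$$

For the reference, $\lambda_ta_t^R\ge pa_t^R-f_t(p)$ for every $p$. Sum this over $[\tau,D)$, with $p$ the maximizer that defines $\varphi(\rho_\tau^R)$. Applying (4) with this constant $p$ and with indicator weights, we obtain

$$
\sum_{t=\tau}^{D-1}\lambda_ta_t^R\ge(D-\tau)\varphi(\rho_\tau^R)-\sum_{t=\tau}^{D-1}Z_{jt}-O(W/K). \tag{11}
$$

Let $\beta_s=w_s$, and let $\beta_\tau=w_\tau-w_{\tau-1}$ for $s<\tau\le c$. These numbers are nonnegative, sum to one, and satisfy $w_t=\sum_{\tau\le t}\beta_\tau$. Since $w_\tau=h/(D-\tau)$ for $\tau\le c$,

$$
\beta_s(D-s)=h,\qquad\beta_\tau(D-\tau)=w_{\tau-1}\quad(s<\tau\le c).
$$

Averaging (11) with the weights $\beta_\tau$ therefore yields

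$$
\sum_tw_t\lambda_ta_t^R\ge h\varphi(\rho)+\sum_{t=s}^{c-1}w_t\varphi(\rho_{t+1}^R)-R=\sum_tw_t\varphi(\sigma_t)-R. \tag{12}
$$

Subtract (12) from (10) and substitute in (9). Cauchy–Schwarz and Lemmas 2 and 3 give

$$
\sum_t|e_t|\le2\sum_{j,t}M_{jt}Z_{jt}+O(CT/K)=O(\varepsilon_{K,T}CT). \tag{13}
$$

*3) Conversion to thresholds.* Regard the head and the tail as separate demands, of normalized sizes $\rho(c-s)$ and $\rho h$. If $h=0$, the auxiliary schedule serves the head exactly. Otherwise, for $t<c$, the identity $(D-t)\rho_t^R=a_t^R+(D-t-1)\rho_{t+1}^R$ gives

$$
(1-w_t)a_t^R+w_t\sigma_t=(c-t)\rho_t^R-(c-t-1)\rho_{t+1}^R.
$$

By (7), the auxiliary schedule thus delivers $\rho(c-s)-bp_{c-1}$ in a nonempty head and $\rho h-bp_{D-1}$ in the tail. Repair both pieces by Lemma 1. Summed over time, the totals change by at most $2\sum_i\bar v_iW_i/K\le2CT/K$.

In the tail, the unrepaired remaining demand is $x'_t=\rho(D-t)+bp_t^-$. Hence (7) reads

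$$
x'_{t+1}=\operatorname{med}\{x'_t-1,\ \theta,\ x'_t\},\qquad\theta=\rho(D-t-1)+b\lambda_t.
$$

The repaired value $x_{t+1}$ is the projection of $x'_{t+1}$ onto $[0,D-t-1]$. This projection is monotone, so it commutes with the median. It sends $x'_t-1$ and $x'_t$ to $[x_t-1]^+$ and $\min\{x_t,D-t-1\}$, which are the endpoints allowed by (1). So the repaired tail procrastinates to $\theta$, as (3) requires.

Finally, apply Proposition 1 to the repaired heads with milestone $c$, separately for each $c$. This preserves their totals and gives parameters $\zeta_c\in[0,c-t-1]$. During the head, the full normalized remaining demand exceeds that of the head by $\rho h$. The threshold for the full demand is therefore $\rho h+\zeta_c\in[0,D-t-1]$, as in (3). Together with (13), this proves the theorem. ∎

### B. Proof of Theorem 2

*1) Upper bound.* Apply Theorem 3 to an optimal policy, and keep that policy's nondeferrable consumption. Both policies complete all demands, so $\sum_t(u_t-u_t^R)=0$. The payment increases by at most

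$$
\sum_t\Big(\pi_t^+[u_t-u_t^R]^+-\pi_t^-[u_t^R-u_t]^+\Big)\le\frac{\delta_\pi}2\sum_t|u_t-u_t^R|.
$$

With Proposition 2, this proves part 1.

For part 2, fix a template. We draw a deterministic instance at random. The policy knows the instance drawn, whereas the template sees only its past.

*2) The instance.* Set

$$
S=\min\left\{K,\left\lfloor\frac{\log T}{\log(10^4K)}\right\rfloor-1\right\}\ge1,\qquad n=\left\lceil\frac{288K}S\right\rceil,\qquad\kappa_0=3n\big(\lceil2\sqrt S\rceil+1\big).
$$

Let $B=2\kappa_0+2$ and $T_0=(3n)^SB$. Since $n\le289K/S$, we have $B\le26n\sqrt S\le10^4K/\sqrt S$ and $T_0\le(10^4K)^{S+1}\le T$.

Choose the energy unit so that $C=nS$, and give every demand rate limit $1$. The nondeferrable device has utility $\bar\pi d$ on $[0,C]$, where $\bar\pi=(\pi^++\pi^-)/2$. Call an interval *cheap*, *medium*, or *expensive* if $g_t$ is $2C$, $C$, or $0$, respectively. For $u_t\in[0,C]$, the best $d_t$ is then $C$, $C-u_t$, or $0$. The resulting reward is a constant minus $\pi^-u_t$, $\bar\pi u_t$, or $\pi^+u_t$. So the problem separates across demands.

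Divide $T_0$ intervals into consecutive *frames* of length $B$. These are the leaves, in order, of a complete $3n$-ary tree of depth $S$. Each internal node has its own independent uniform signs $\xi_1,\dots,\xi_n\in\{\pm1\}$. Put $N_l=n+2l-1$ for $l=1,\dots,n$.

Label the root $\kappa_0$. An internal node with label $\kappa$ is *live* if $|\kappa-\kappa_0|\le\kappa_0-3n$. Its children are labeled as follows.

- If the node is live, its first $n$ children receive $\kappa$. Children $N_l$ and $N_l+1$ receive $\kappa+\xi_lN_l$ and $\kappa-\xi_lN_l$, respectively.
- If the node is not live, all its children receive $\kappa$.

All labels lie between $0$ and $2\kappa_0$, and each label is the average of the frame labels below it. A frame with label $\kappa$ consists of $\kappa$ cheap, then two medium, then $2\kappa_0-\kappa$ expensive intervals.

A live node with label $\kappa$ and $F$ frames per child issues $n$ demands. The $l$th has the first $N_l$ children as its window and has size $FN_l(\kappa+1)$. At most $nS=C$ demands are active at once, so A4 holds.

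The window of the $l$th demand contains $FN_l(\kappa+\xi_l)$ cheap and $2FN_l$ medium intervals. Its optimal schedule $v^*$ therefore uses exactly the cheap intervals if $\xi_l=1$. It uses exactly the cheap and medium intervals if $\xi_l=-1$.

For any feasible schedule, let $E_i=\sum_t|v_{it}-v_{it}^*|$. Subtracting a constant from the prices faced by demand $i$ does not change its excess cost. Subtract $\pi^-+\delta_\pi/4$ if its sign is $1$, and $\pi^+-\delta_\pi/4$ otherwise. The prices are then at most $-\delta_\pi/4$ where $v^*_{it}=1$ and at least $\delta_\pi/4$ where $v^*_{it}=0$. Hence

$$
\text{loss}\ge\frac{\delta_\pi}4\sum_iE_i. \tag{14}
$$

*3) Thresholds as guesses.* Let $t$ be the $r$th medium interval in the window of demand $i$. Let $x$ be the size of the demand minus the number of cheap intervals in its window before $t$. The optimal remaining demand after interval $t$ is $x$ if the sign is $1$, and $x-r$ otherwise. Say that the policy *guesses* $1$ if $\hat\theta_{it}(\boldsymbol\zeta_t)\ge x-r/2$, and $-1$ otherwise.

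By (2), $y_{i,t+1}=\operatorname{med}\{y_{it}-1,\hat\theta_{it},y_{it}\}$. A wrong guess therefore has the following consequences.

- If the sign is $1$, then $v_{it}=1$ or $y_{i,t+1}<x-r/2$.
- If the sign is $-1$, then $v_{it}=0$ or $y_{i,t+1}\ge x-r/2$.

In both cases, either $|v_{it}-v_{it}^*|=1$ or $r/2\le|y_{i,t+1}-y^*_{i,t+1}|\le E_i$. The first alternative occurs at most $E_i$ times, and the second at most $2E_i$ times. By (14), the loss is at least $\delta_\pi/12$ times the total number of wrong guesses.

*4) Many guesses are wrong.* Call an ancestor of a frame *early* if the frame lies within one of its first $n$ children. The average frame has $S/3$ early ancestors, and none has more than $S$. So at least one sixth of the frames have at least $S/6$ early ancestors. Fix a medium interval $t$ in such a frame.

The labels along the path to this frame form a martingale with $S$ steps, each of size at most $3n$. If some ancestor is not live, the final label differs from $\kappa_0$ by more than $6n\sqrt S$. By Chebyshev's inequality, all ancestors are live with probability at least $3/4$.

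The signs of an early ancestor do not affect its own requests, and they affect only the labels of nodes that begin after $t$. Condition on all other signs, and suppose that all ancestors are live. The conditioning fixes $\omega_t$, and hence the functions $\theta_{it}$ and the numbers $x-r/2$. The early ancestors have $m\ge nS/6\ge48K$ active demands, whose signs remain independent and uniform.

Each of these $m$ guesses tests whether $\boldsymbol\zeta_t$ lies in a fixed closed half-space of $\mathbb R^K$, possibly empty or the whole space. By the standard count of the cells of a hyperplane arrangement, at most $\sum_{l\le K}\binom ml\le(em/K)^K$ guess vectors are possible. By Hoeffding's inequality, a fixed vector has at most $m/4$ errors with probability at most $e^{-m/8}$. For $m\ge48K$,

$$
(em/K)^Ke^{-m/8}\le e^{-K}<\tfrac12.
$$

So the number of errors at $t$, minimized over $\boldsymbol\zeta_t$, has conditional expectation at least $m/8\ge C/48$.

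There are $2T_0/B$ medium intervals. The expected loss of the best policy that follows the template is therefore at least

$$
\frac{\delta_\pi}{12}\cdot\frac{2T_0}B\cdot\frac16\cdot\frac34\cdot\frac C{48}=\Omega\left(\delta_\pi CT_0\frac{\sqrt S}K\right).
$$

Place $\lfloor T/T_0\rfloor$ independent copies in succession, with no requests or DG in the remaining intervals. The copies cover at least half the horizon, and the argument applies to each. Some realization thus has loss $\Omega(\delta_\pi CT\sqrt S/K)$. Since $S\ge\min\{K,\log T/(3\log(10^4K))\}$, part 2 follows. ∎

### C. Proof of Theorem 1

Given $\omega_t$, let $\bar V_{t+1}(\boldsymbol y')$ be the optimal expected reward after interval $t$ when the active demands are left at $\boldsymbol y'$. The constraints (1) are linear, the action sets are compact and vary continuously with the remaining demands, and the rewards are concave and continuous. The usual backward induction shows that $\bar V_{t+1}$ is concave and continuous and that measurable optimal actions exist. The Bellman objective is $\min\{L^+,L^-\}$, where

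$$
L^\pm(\boldsymbol d,\boldsymbol v)=U_t(\boldsymbol d)-\pi_t^\pm z_t+\bar V_{t+1}(\boldsymbol y_t-\boldsymbol v).
$$

Consider the schedule that plays a feasible $\boldsymbol v$ and then continues optimally. Apply Proposition 1 to it from interval $t$ onward, separately for each deadline. We obtain $\boldsymbol\theta$ such that $\boldsymbol v(\boldsymbol\theta)$ has the same total as $\boldsymbol v$ and a continuation value that is no smaller.

Hence $L^\pm$ has a maximizer of the form $(\boldsymbol d_t^\pm,\boldsymbol v(\boldsymbol\theta_t^\pm))$. Choose the two maximizers equal if $\pi_t^+=\pi_t^-$. Adding their optimality inequalities gives $(\pi_t^+-\pi_t^-)(\Delta_t^--\Delta_t^+)\ge0$, so $\Delta_t^+\le\Delta_t^-$.

If $g_t<\Delta_t^+$, the maximizer of $L^+$ has $z_t>0$. There $\min\{L^+,L^-\}=L^+$, so it is optimal. The case $g_t>\Delta_t^-$ is symmetric.

In the remaining case, take any optimal action. If it has $z_t>0$, move it toward the maximizer of $L^+$, which has $z_t\le0$, until $z_t=0$. By concavity, the objective does not decrease. If it has $z_t<0$, use $L^-$ instead. Replacing the resulting service vector by a threshold vector as above gives $\boldsymbol\theta_t^0$. ∎

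## Appendix B. Proof of Propositions

### A. Proof of Proposition 1

For integers $k\ge0$, let $G(k)=\sum_i[y_{it}-k\bar v_i]^+$, summed over the active demands. Define $G^R$ in the same way for the given schedule. We maintain $G\le G^R$ and $G(0)=G^R(0)$. Arrivals preserve both relations.

The total service is continuous in $\zeta_t$. At $\zeta_t=0$ it equals $G(0)-G(1)\ge G^R(0)-G^R(1)\ge u_t$. At $\zeta_t=D-t-1$ it equals $G(D-t-1)\le G^R(D-t-1)\le u_t$. Take the smallest $\zeta_t$ in this range that gives the total $u_t$.

Let a subscript $+$ denote values after service. If $k\ge\zeta_t$, every demand left above $k\bar v_i$ was served at full rate, so

$$
G_+(k)=G(k+1)\le G^R(k+1)\le G_+^R(k).
$$

If $k<\zeta_t$, every served demand remains above $k\bar v_i$, so

$$
G_+(k)=G(k)-u_t\le G^R(k)-u_t\le G_+^R(k).
$$

Both $G(0)$ and $G^R(0)$ decrease by $u_t$, which completes the induction. ∎

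### B. Proof of Proposition 2

A milestone $c>t$ assigned by interval $t$ comes from a counter $(j,k,c)$ that exceeds $2k^2C/K$. Every demand that has added to this counter has deadline at least $c$, and so is active at $t$. Each demand adds to at most one counter of each depth. By A4, there are at most $K/(2k^2)$ such counters of depth $k$. Since $\sum_kK/(2k^2)<K$, there are at most $K-1$ milestones, which leaves one parameter for $\lambda$. ∎
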